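# The Price of Stationarity in Reductions for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward training turns classifiers with error $\epsilon$ into an imitation policy with regret $T\epsilon$, but it uses a different classifier at each of the $T$ steps. SMILe was designed to obtain a similar guarantee from a stationary policy. We ask whether any method can do so when all the classification problems posed by these algorithms are easy, that is, when the states visited by any one policy can be labeled with error $\epsilon$ by some classifier in the class. The answer is no. There are such tasks on which forward training makes $O(\log T)$ mistakes and every stationary policy errs on nearly half of the steps. The $T^2\epsilon$ bound of supervised learning is therefore optimal for stationary policies up to a logarithm. For finite classes a stationary policy with regret $T\epsilon$ always exists, but coming within a constant factor of this bound takes $2^{\Theta(T)}$ episodes. With polynomially many episodes, $\Theta(T/\log T)$ changes of decision rule are necessary and sufficient for linear regret.

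## 1 INTRODUCTION

A classifier that copies an expert with error $\epsilon$ on the expert's own states can have regret $T^2\epsilon$ when it acts for $T$ steps. Ross and Bagnell (2010) gave two interactive remedies. Forward training fits one classifier per time step, and its regret under the imitation loss is $T\epsilon$. Because such a policy is unwieldy for long tasks, they also proposed SMILe, which builds a stationary mixture in the manner of CPI (Kakade 2002) and SEARN (Daumé 2009).

The two guarantees differ in kind. The first depends only on the classification errors. The second also contains a policy disadvantage, which measures how well the *learned* policies recover from mistakes and can be as large as $T\epsilon$. Is this a weakness of SMILe, or is it forced by stationarity?

Later work does not settle the question. DAgger (Ross 2011) obtains a stationary policy with linear regret, but it needs a no-regret learner and a single classifier that fits the pooled data of all iterations. RAIL (Judah 2012) is a stationary analogue of forward training whose bound is $T^3\epsilon$. The minimax analyses of Rajaraman (2021) and Foster (2024) concern experts that the learner can represent. Viano (2026) weakens that assumption and returns to training one step at a time.

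The closest work is that of Li and Zhang (2022), building on Cheng (2020). They distinguish the best error on one policy's states from the best error on pooled states, and observe that sublinear dynamic regret gives a guarantee in terms of the former. They then show, under a PPAD hardness assumption, that mixtures of classifiers cannot achieve such regret efficiently. Anagnostides (2026) proves related hardness results, including exponential query bounds, for fixed points of retraining in performative prediction. These results concern convergence to an equilibrium. They leave open whether a stationary policy with regret $100\,T\epsilon$, or even $T^{1.99}\epsilon$, can always be learned.

We rule this out, with no complexity assumption and no restriction on how classifiers are combined. Suppose each policy's states can be fit with error $\epsilon$.

- For general classes, every stationary policy can have regret $\Omega(T^2\epsilon/\log T)$, however long one trains (Section 3).
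- For finite classes, a policy with $K$ stationary phases and regret $CT\epsilon$ can be learned from $\exp(O(\frac{T}{KC}\log C))$ episodes, up to polynomial factors (Section 4).
- Every learner needs $\exp(\Omega(\frac{T}{KC}))$ episodes to do this, again up to polynomial factors (Section 5).

Non-stationary policies are known to help under partial observability (Singh 1994), in approximate dynamic programming (Scherrer 2012), and in computing equilibria of Markov games (Daskalakis 2023). Here they are needed even though the data of every policy, pooled over time, are well explained by one stationary classifier.

## 2 PRELIMINARIES

A *task* consists of a Markov decision process with horizon $T$ and $A\ge2$ actions, a deterministic expert $\pi^*$, a map from states to observations, and a class $\Pi$ of classifiers from observations to actions. At time $t$ we write $x_t$ for the observation, $y_t$ for the expert's action and $a_t$ for the action taken. The observation may simply be the list of predictions that the members of $\Pi$ make at the state. Anything assembled from these predictions is then a function of the observation. All functions are measurable, and $\operatorname{sgn}0=1$.

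A *policy* is a sequence of randomized rules $\pi_t(\cdot\mid x)$, which need not belong to $\Pi$. It is *stationary* if $\pi_t$ does not depend on $t$. It has *$K$ phases* if time can be cut into at most $K$ intervals on each of which $\pi_t$ is constant.

A *roll-in* is a sequence of rules $\rho_t(\cdot\mid x,y)$ that may also consult the expert's action. The expert, every policy, and every iterate of forward training, SMILe or DAgger is a roll-in. Define

$$J(\pi)=\mathbb E_\pi\sum_{t=1}^T I(a_t\ne y_t),\qquad L(\rho,h)=\mathbb E_\rho\sum_{t=1}^T I(h(x_t)\ne y_t).$$

Thus $J$ is the regret under the imitation loss. Upper bounds on $J$ extend to other costs: if one wrong action raises the expert's cost-to-go by at most $u$, the regret is at most $uJ(\pi)$ (Ross 2011). Our lower bounds hold in the favorable case $u=1$.

**Definition 2.1.** A task is *$\epsilon$-fittable* if for every roll-in $\rho$ there is an $h\in\Pi$ with $L(\rho,h)\le T\epsilon$.

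This bounds the single-policy approximation error of Li and Zhang (2022), taken over all roll-ins. The classifier may depend on the roll-in but not on time. Throughout, $\epsilon\in(0,1]$.

### 2.1 THE SUPERVISED AND FORWARD BASELINES

On an $\epsilon$-fittable task, supervised learning on the expert's states gives a stationary policy with $J\le T^2\epsilon$ (Ross 2010).

Forward training gives a $T$-phase policy with $J\le T\epsilon$. To see this, let $\pi=(h_1,\dots,h_T)$ be its output and let $h$ fit the roll-in $\pi$. Each $h_t$ minimizes the error under the distribution that $\pi$ induces at time $t$, so $J(\pi)\le L(\pi,h)\le T\epsilon$. If the minima are not attained, this holds with arbitrarily small slack. For finite $\Pi$, Hoeffding's inequality shows that $O(T\epsilon^{-2}\log(2T|\Pi|/\delta))$ episodes give $J\le2T\epsilon$ with probability $1-\delta$.

## 3 STATIONARY POLICIES FOR GENERAL CLASSES

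Our first result shows that a good stationary policy need not exist.

**Theorem 3.1.** *For every $\delta\in(0,\frac12)$ there is a constant $k_\delta$ with the following property. For all $T\ge k_\delta$ and all $\epsilon$, there is an $\epsilon$-fittable task with two actions and countable $\Pi$ on which every stationary policy satisfies*

$$J(\pi)\ge\Big(\frac12-\delta\Big)\min\Big\{T,\ \frac{T^2\epsilon}{k_\delta\ln T}\Big\}.$$

*(See Supplement A.)*

The environment spends $O(\log T)$ steps *probing* the policy on a few observations. It spends the remaining steps *testing* the policy on another observation, with a label computed from the answers. For a fixed roll-in this label is predictable, so a classifier need only give up the probes. Forward training fixes its answers to the probes first and then learns the test. A stationary policy cannot do this, because test observations also serve as probes in other episodes. Learning one test changes the labels of others.

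To make this conflict unavoidable we adapt the parity rule on trees with which Simon and Tomkowicz (2017) built a Bayesian game without approximate equilibria.

An observation is an infinite rooted $d$-ary tree. Each node carries a mark $(\beta,\theta_1,\dots,\theta_d)$, where $\beta$ is a uniform sign and each $\theta_i$ is uniform on $[-1,1]$. All these variables are independent. Let $\mu$ be the law of the tree $x$, and let $x^1,\dots,x^d$ be the subtrees below its root. These are independent and also have law $\mu$.

With actions $\pm1$, a stationary policy is described by its mean action $f(x)\in[-1,1]$. Using the mark of the root, put

$$Y_f(x)=\beta\prod_{i=1}^d\operatorname{sgn}\big(f(x^i)-\theta_i\big).$$

The environment probes the subtrees and then tests $x$ with label $Y_f(x)$. No function predicts its own labels in this sense.

**Lemma 3.1.** *For $d\ge2$ and every $f$ with values in $[-1,1]$, we have $\mathbb E_\mu[fY_f]\le(1+\sqrt{\ln d})/\sqrt d$. (See Supplement A.)*

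Like Simon and Tomkowicz, we condition on more and more levels of the tree. They show that a small fixed fraction of their parity constraints must fail. Random thresholds and large $d$ let us treat randomized policies directly and drive the advantage over guessing to zero.

Take $\epsilon=k_\delta\ln T/T$ in Theorem 3.1. Forward training then makes $O(\log T)$ mistakes. Every iteration of SMILe has a classifier with error at most $\epsilon$, for any learning rate and any number of iterations. Yet its output errs on a fraction $\frac12-\delta$ of the steps. The disadvantage term in its analysis therefore cannot be removed.

The same lower bound holds for majority votes, for boosted classifiers, and for a stationary policy drawn at random at the start of each episode. In particular it holds for the output of DAgger.

## 4 TRUNCATED EQUILIBRIUM TRAINING ALGORITHM

When $\Pi$ is finite, existence is restored. For $w$ in the simplex $\Delta(\Pi)$, let $\pi_w$ be the stationary policy that draws a fresh classifier from $w$ at every step, as SMILe's output does. We use the following standard form of Nash's argument, which also underlies the equilibrium view of Cheng (2020).

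**Lemma 4.1.** *Let $\Pi$ be finite and let $\ell(w,h)$ be continuous in $w$ for each $h$. Then some $w\in\Delta(\Pi)$ satisfies $\sum_hw_h\ell(w,h)=\min_h\ell(w,h)$. Consequently, on every $\epsilon$-fittable task with finite $\Pi$, some $\pi_w$ has $J(\pi_w)\le T\epsilon$. (See Supplement B.)*

Such a mixture can be found by uniform exploration and importance weighting (Kearns 1999), at a cost exponential in $T$. To trade regret for episodes, we count only the first $r$ mistakes in each phase. Trajectories with few mistakes are well covered by a noisy expert, a device used by Laskey (2017).

Let $1\le K\le T$, $B=\lceil T/K\rceil$ and $r\in\{1,\dots,B\}$. Let $\nu$ be the roll-in that takes the expert's action with probability $B/(B+r)$, and otherwise takes a uniformly random different action. For an interval $\mathcal I$ and $t\in\mathcal I$, let $M_t$ be the number of mistakes made in $\mathcal I$ before time $t$. An episode that follows $\nu$ on $\mathcal I$ yields the statistic

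$$Z(w,h)=\sum_{t\in\mathcal I}I(M_t<r)\,I(h(x_t)\ne y_t)\prod_{t'\in\mathcal I,\ t'<t}\frac{\pi_w(a_{t'}\mid x_{t'})}{\nu(a_{t'}\mid y_{t'})}.$$

> Cut $\{1,\dots,T\}$ into at most $K$ intervals of length at most $B$.
>
> **for** each interval $\mathcal I$, in order, **do**
>
> 1. Run $m$ episodes, following the learned policy before $\mathcal I$ and $\nu$ on $\mathcal I$.
> 2. Let $\hat\ell(w,h)$ be the average of $Z(w,h)$ over these episodes.
> 3. Choose $w$ as in Lemma 4.1 for $\hat\ell$, and adopt $\pi_w$ on $\mathcal I$.
>
> **Return** the resulting $K$-phase policy.

Algorithm 4.1: Truncated Equilibrium Training.

**Theorem 4.1.** *Let $W=(2eAB/r)^r$ and $m=\lceil8W^2\epsilon^{-2}\ln(2K|\Pi|^{B+1}/\delta)\rceil$. On every $\epsilon$-fittable task with finite $\Pi$, Algorithm 4.1 uses at most $Km$ episodes. With probability at least $1-\delta$, its output satisfies*

$$J(\pi)\le\frac{2BT\epsilon}{r}\le\frac{4T^2\epsilon}{Kr}.$$

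*(See Supplement B.)*

Up to constants, $K=r=1$ recovers the supervised bound and $K=T$ recovers the forward bound. The guarantee is statistical. We do not claim that step 3 can be computed efficiently.

## 5 LOWER BOUND FOR FINITE CLASSES

The exponential dependence on $r$ cannot be avoided. In the next theorem the learner knows $\Pi$ and has unlimited computation. During training it acts arbitrarily and sees every visited state together with the expert's action. It also chooses where the phases of its output begin.

**Theorem 5.1.** *There is an absolute constant $c_*>0$ with the following property. Let $n,K\ge1$ satisfy $K\ln(2nT)\le c_*T$. For every $\epsilon$ there is a family of finite $\epsilon$-fittable tasks, with two actions and a common class of size $|\Pi|\le2^T$, such that any learner that runs $n$ episodes and outputs a $K$-phase policy $\pi$ has, on some task in the family,*

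$$J(\pi)\ge c_*\min\Big\{T,\ \frac{T^2\epsilon}{K\ln(2nT)}\Big\}$$

*with probability at least $3/4$. (See Supplement C.)*

The environment again probes and then tests. The probes now estimate the policy's vector $z\in[-1,1]^D$ of mean actions, where $D=O(\log nT)$. The test asks the policy to move one coordinate toward $F(z)$, for a hidden map $F$. A stationary policy does well only near a fixed point of $F$, and an episode reveals only a few values of $F$.

Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis (1989). Babichenko (2016) treated randomized algorithms, and Rubinstein (2016) routed the path through codewords. We need a version in which a single random action per coordinate suffices to estimate every coordinate of $F(z)$. This is what removes logarithmic losses from the exponent. We obtain it from the following map, which shifts along a path of basis vectors in the spirit of Lin and Sternfeld (1985).

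**Lemma 5.1.** *Let $\lambda=324$. For every $N\ge2$ there is a map $\Psi:[0,1]^{\{0,\dots,N\}}\to\Delta(\{0,\dots,N\})$ such that:*

1. *$\|\Psi(q)-\Psi(q')\|_1\le\lambda\|q-q'\|_\infty$;*
2. *if $q_N=0$, then $\|\Psi(q)-q\|_\infty\ge1/32$;*
3. *for $j\ge0$, if $q_k=0$ for all $k>j$, then $\Psi_k(q)=0$ for all $k>j+2$.*

*(See Supplement C.)*

**Sample Complexity.** Let $n^*$ be the least number of episodes that suffices to output a $K$-phase policy with $J\le CT\epsilon$, with probability at least $1/2$, on all $\epsilon$-fittable tasks with two actions and a known class of size at most $2^T$.

**Corollary 5.1.** *For $2\le C\le T/K$ and $\epsilon<c_*/C$,*

$$\frac1{2T}\exp\Big(\frac{c_*T}{KC}\Big)\ \le\ n^*\ \le\ (2eC)^{10T/(KC)}\operatorname{poly}(T,1/\epsilon).$$

*(See Supplement C.)*

Fix $C$, and let $\epsilon<c_*/C$ be at least inverse polynomial in $T$. A stationary policy with regret $CT\epsilon$ then takes $2^{\Theta(T)}$ episodes to learn, although one exists and forward training needs only polynomially many. A polynomial number of episodes suffices exactly when $K=\Omega(T/\log T)$. Thus forward training uses only a logarithmic factor more phases than necessary.

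## 6 CONCLUSION

Small classification error on each policy's states is enough for linear regret if the learner may consult a clock. For stationary policies it gives at most a logarithmic improvement over supervised learning in the worst case. For general classes nothing better exists, and for finite classes nothing better can be found from polynomially many episodes. A stationary method therefore needs a further hypothesis, such as the small disadvantages assumed for SMILe or the pooled fit assumed for DAgger.

Our tasks are worst-case constructions, and we make no claim about how often their behavior arises in practice. Two logarithmic gaps remain: the factor $\ln T$ in Theorem 3.1, and the factor $\log C$ between the exponents in Corollary 5.1. The lower bounds also do not cover policies that remember past observations.

## References

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan (2026). On the computational complexity of performative prediction. arXiv:2601.20180.

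Y. Babichenko (2016). Query complexity of approximate Nash equilibria. *JACM*.

Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.

C.-A. Cheng, J. Lee, K. Goldberg and B. Boots (2020). Online learning with continuous variations: dynamic regret and reductions. In *AISTATS*.

C. Daskalakis, N. Golowich and K. Zhang (2023). The complexity of Markov equilibrium in stochastic games. In *COLT*.

H. Daumé III, J. Langford and D. Marcu (2009). Search-based structured prediction. *Machine Learning*.

D. Foster, A. Block and D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.

M. Hirsch, C. Papadimitriou and S. Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.

K. Judah, A. Fern and T. Dietterich (2012). Active imitation learning via reduction to i.i.d. active learning. arXiv:1210.4876.

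S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

M. Kearns, Y. Mansour and A. Ng (1999). Approximate planning in large POMDPs via reusable trajectories. In *NIPS*.

M. Laskey, J. Lee, R. Fox, A. Dragan and K. Goldberg (2017). DART: noise injection for robust imitation learning. In *CoRL*.

Y. Li and C. Zhang (2022). On efficient online imitation learning via classification. arXiv:2209.12868.

P. K. Lin and Y. Sternfeld (1985). Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*.

N. Rajaraman, Y. Han, L. Yang, J. Liu, J. Jiao and K. Ramchandran (2021). On the value of interaction and function approximation in imitation learning. In *NeurIPS*.

S. Ross and J. A. Bagnell (2010). Efficient reductions for imitation learning. In *AISTATS*.

S. Ross, G. Gordon and J. A. Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*.

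A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*.

B. Scherrer and B. Lesner (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS*.

R. S. Simon and G. Tomkowicz (2017). A Bayesian game without $\epsilon$-equilibria. arXiv:1702.02090.

S. Singh, T. Jaakkola and M. Jordan (1994). Learning without state-estimation in partially observable Markovian decision processes. In *ICML*.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila and D. Foster (2026). When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

# Supplementary Material

In both lower bounds the actions are $\pm1$. To *show $x$ with label $y$* is to enter a state with observation $x$ and expert action $y$. To *idle* is to show a special observation $\bot$ with label $+1$. All classifiers predict $+1$ on $\bot$.

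The state records the time, the environment's random draws and the history of the episode, including the current label. The process is therefore Markov, and the expert is a deterministic function of the state.

We use Hoeffding's inequality in the following form. An average of $m$ independent $[-1,1]$-valued variables exceeds its mean by more than $\xi$ with probability at most $e^{-m\xi^2/2}$.

## A PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** Write $Y=Y_f$. Let $P_R$ be conditional expectation given the marks at depth less than $R$, so that $P_0$ is the plain expectation. Put $V_R=\|f-P_Rf\|_2^2$. By martingale convergence, $V_R\to0$.

Call $(x,\tilde x)$ an *$R$-pair* if the two trees have law $\mu$, share their marks at depth less than $R$, and are otherwise independent. For an $R$-pair and any bounded $g$,

$$\mathbb E[g(x)g(\tilde x)]=\|P_Rg\|_2^2.$$

Hence $\mathbb E(f(x)-f(\tilde x))^2=2V_R$. Since $|f(x)-f(\tilde x)|\le2$, the quantity $\Delta_R=\mathbb E|f(x)-f(\tilde x)|$ is at least $V_R$.

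In an $(R+1)$-pair the root mark is shared. The $d$ pairs of subtrees are independent $R$-pairs, and they are independent of the root mark. For $v,\tilde v\in[-1,1]$ and uniform $\theta$,

$$\mathbb E[\operatorname{sgn}(v-\theta)\operatorname{sgn}(\tilde v-\theta)]=1-|v-\tilde v|.$$

It follows that $\|P_{R+1}Y\|_2^2=(1-\Delta_R)^d$. The base $1-\Delta_R$ is nonnegative, because it equals $\|P_{R+1}g\|_2^2$ for $g(x)=\operatorname{sgn}(f(x^1)-\theta_1)$. So $\|P_{R+1}Y\|_2^2\le e^{-dV_R}$. By Cauchy–Schwarz,

$$\mathbb E[fY]=\mathbb E[f\,P_{R+1}Y]+\mathbb E[(f-P_{R+1}f)Y]\le e^{-dV_R/2}+\sqrt{V_{R+1}}.$$

If $V_0>(\ln d)/d$, choose $R$ with $V_R>(\ln d)/d\ge V_{R+1}$, and the lemma follows. Otherwise, use $\mathbb EY=0$, which holds because $\beta$ is an independent uniform sign. It gives $\mathbb E[fY]\le\sqrt{V_0}\le\sqrt{(\ln d)/d}$. ∎

**Proof of Theorem 3.1.** Choose $d\ge 2$ with $(1+\sqrt{\ln d})/\sqrt d\le\delta$, and set

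$$\eta=\frac{\delta}{8d},\qquad m=\lceil2\eta^{-2}\ln(2dT)\rceil,\qquad p=\min\Big\{1,\frac{T\epsilon}{dm+2}\Big\}.$$

We take $T$ large enough that $dm<T$. Let $\Pi$ consist of the classifiers that read finitely many binary digits of finitely many marks. This class is countable. It approximates any measurable $\pm1$-valued function of the tree outside a set of arbitrarily small $\mu$-measure.

*The task.* With probability $1-p$ the whole episode idles. Otherwise the environment draws $x\sim\mu$, with root mark $(\beta,\theta_1,\dots,\theta_d)$, and proceeds as follows.

1. For $i=1,\dots,d$, show $x^i$ with label $+1$ for $m$ steps. Let $\hat v_i$ be the average action taken.
2. If $|\hat v_i-\theta_i|\le\eta$ for some $i$, idle to the end. Otherwise run the test: show $x$ with label $\beta\prod_i\operatorname{sgn}(\hat v_i-\theta_i)$ for the remaining $T-dm$ steps.

*The task is $\epsilon$-fittable.* Fix a roll-in $\rho$. Given $x$, the observations and labels in step 1 are fixed, so the actions there are independent. Let $v_i(x)=\mathbb E[\hat v_i\mid x]$, and let $G$ be the event that $|\hat v_i-v_i(x)|\le\eta$ for all $i$. Then

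$$\Pr(G^c\mid x)\le2de^{-m\eta^2/2}\le1/T.$$

On $G$, if the test is run, its label is $g(x)=\beta\prod_i\operatorname{sgn}(v_i(x)-\theta_i)$. Choose $h\in\Pi$ with $\mu(h\ne g)\le1/T$. Counting every probe as an error gives

$$L(\rho,h)\le p\,(dm+T\cdot2/T)\le T\epsilon.$$

*Stationary policies fail.* Let $\pi$ be stationary with mean action $f$. Then $v_i(x)=f(x^i)$ and $g=Y_f$. Each $\theta_i$ is independent of $x^i$. So the event $H$ that $|f(x^i)-\theta_i|>2\eta$ for all $i$ has probability at least $1-2d\eta=1-\delta/4$.

On $G\cap H$ the test is run with label $Y_f(x)$. Each of its steps is then a mistake with conditional probability $(1-f(x)Y_f(x))/2\in[0,1]$. By Lemma 3.1,

$$J(\pi)\ge p\,(T-dm)\Big(\frac12-\frac\delta2-\frac\delta4-\frac1T\Big).$$

Choose $k_\delta$ so large that, for $T\ge k_\delta$, the right side is at least $(\frac12-\delta)pT$ and $dm+2\le k_\delta\ln T$. Substituting the value of $p$ proves the theorem. ∎

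## B PROOFS FOR SECTION 4

**Proof of Lemma 4.1.** Map $w$ to the set of distributions supported on $\arg\min_h\ell(w,h)$. This correspondence on the compact convex set $\Delta(\Pi)$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is the required $w$.

For the consequence, take $\ell(w,h)=L(\pi_w,h)$, which is a polynomial in $w$. The classifier drawn at time $t$ is independent of $(x_t,y_t)$. Hence

$$J(\pi_w)=\sum_hw_hL(\pi_w,h)=\min_hL(\pi_w,h)\le T\epsilon.\qquad∎$$

**Proof of Theorem 4.1.** Fix an interval $\mathcal I$ and condition on the policy learned before it. Let $\ell(w,h)=\mathbb EZ(w,h)$. The roll-in $\nu$ gives every action positive probability. By a change of measure, $\ell(w,h)$ is therefore the expected number of $t\in\mathcal I$ with $M_t<r$ and $h(x_t)\ne y_t$ when $\pi_w$ is executed on $\mathcal I$.

*Uniform estimation.* For a sequence $\mathbf g=(g_t)_{t\in\mathcal I}$ of classifiers, define $Z(\mathbf g,h)$ by replacing each factor $\pi_w(a_t\mid x_t)$ with $I(a_t=g_t(x_t))$. Then $Z(w,h)$ is the average of $Z(\mathbf g,h)$ over independent draws $g_t\sim w$. It is thus enough to control the at most $|\Pi|^{B+1}$ pairs $(\mathbf g,h)$.

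When $M_t<r$, the product of importance weights is at most

$$\Big(\frac{(A-1)(B+r)}{r}\Big)^r\Big(1+\frac rB\Big)^B\le W.$$

So $Z(\mathbf g,h)\in[0,BW]$. Put $\xi=T\epsilon/(2K)$. Since $B\le2T/K$, we have $\xi/B\ge\epsilon/4$. By Hoeffding's inequality, each empirical mean is off by more than $\xi$ with probability at most $2\exp(-m\epsilon^2/(8W^2))$.

A union bound over pairs and intervals shows that, with probability at least $1-\delta$, we have $|\hat\ell(w,h)-\ell(w,h)|\le\xi$ for all $w$ and $h$ in every interval. Assume this event.

*Regret.* Let $\pi$ be the output. It is a roll-in, so some $h^\circ\in\Pi$ has $L(\pi,h^\circ)\le T\epsilon$. Let $L_{\mathcal I}$ be the part of $L(\pi,h^\circ)$ incurred on $\mathcal I$. Let $w$ be the mixture chosen for $\mathcal I$, and let $M$ be the number of mistakes that $\pi$ makes there. Then

$$\mathbb E\min\{M,r\}=\sum_hw_h\ell(w,h)\le\min_h\hat\ell(w,h)+\xi\le\ell(w,h^\circ)+2\xi\le L_{\mathcal I}+2\xi.$$

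Both $M$ and $r$ are at most $B$, so $M\le(B/r)\min\{M,r\}$. Summing over the intervals gives

$$J(\pi)\le\frac Br\,(T\epsilon+2K\xi)=\frac{2BT\epsilon}{r}.\qquad∎$$

## C PROOFS FOR SECTION 5

**Proof of Lemma 5.1.** Let $\eta=1/32$, and let $e_0,\dots,e_N$ be the basis vectors. Let $\gamma$ be the piecewise linear path with $\gamma(k)=e_k$, extended to be constant on $(-\infty,0]$ and on $[N,\infty)$. It is $2$-Lipschitz into $\ell_1$. Write $\Gamma$ for its image and $\operatorname{dist}(q)$ for the $\ell_\infty$ distance from $q$ to $\Gamma$.

Suppose $\operatorname{dist}(q)<4\eta=1/8$. Then $q$ is at distance less than $1/8$ from some segment $[e_k,e_{k+1}]$. The weights $\omega_j=(q_j-1/8)_+$ vanish outside $\{k,k+1\}$ and sum to at least $1/2$. Define the position of $q$ along the path by

$$\tau(q)=\frac{\sum_jj\,\omega_j}{\sum_j\omega_j}=k+\frac{\omega_{k+1}}{\omega_k+\omega_{k+1}}.$$

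The same $k$ works in a neighborhood of $q$, so $\tau$ is locally $2$-Lipschitz.

Define two functions of $\operatorname{dist}(q)$, each linear between the ranges given:

- $\sigma=2$ for $\operatorname{dist}\le\eta$, and $\sigma=-2$ for $\operatorname{dist}\ge2\eta$;
- $\chi=1$ for $\operatorname{dist}\le2\eta$, and $\chi=0$ for $\operatorname{dist}\ge3\eta$.

Set

$$\Psi(q)=\chi\,\gamma(\tau+\sigma)+(1-\chi)\,e_0$$

where $\operatorname{dist}<4\eta$, and $\Psi(q)=e_0$ where $\operatorname{dist}>3\eta$. The two definitions agree on the overlap.

*Property 1.* The local Lipschitz constant is at most $2(2+4/\eta)+2/\eta=324$. The domain is convex, so this is also a global bound.

*Property 3.* If $q_k=0$ for all $k>j$, then $\tau\le j$ wherever $\tau$ is defined. Hence $\tau+\sigma\le j+2$.

*Property 2.* If $\eta\le\operatorname{dist}\le2\eta$ or $\operatorname{dist}\ge3\eta$, then $\Psi(q)\in\Gamma$, so $\|\Psi(q)-q\|_\infty\ge\operatorname{dist}(q)\ge\eta$.

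In the remaining cases let $q_j$ be a largest coordinate of $q$. Then $q_j\ge\frac12-3\eta>\frac18$, so $|\tau-j|\le1$. Also $j<N$, since $q_N=0$.

- If $\operatorname{dist}<\eta$, then $\Psi(q)=\gamma(\tau+2)$, whose $j$th coordinate is $0$.
- If $2\eta<\operatorname{dist}<3\eta$ and $j\ge1$, then $\Psi(q)$ is a mixture of $\gamma(\tau-2)$ and $e_0$. Its $j$th coordinate is again $0$.
- If $2\eta<\operatorname{dist}<3\eta$ and $j=0$, then $\Psi(q)=e_0\in\Gamma$.

The displacement is at least $q_j$ in the first two cases and at least $\operatorname{dist}(q)$ in the third. In each case it exceeds $\eta$. ∎

**The hidden map.** Let $\kappa=1/100$, and write $\langle z,z'\rangle=\frac1D\sum_iz_iz'_i$. Given codewords $c^0,\dots,c^N\in\{\pm1\}^D$, define for $z\in[-1,1]^D$

$$q_k(z)=(\langle z,c^k\rangle-\kappa)_+,\qquad F(z)=\sum_k\Psi_k(q(z))\,c^k\in[-1,1]^D.$$

By property 1, for every choice of codewords,

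$$\|F(z)-F(z')\|_\infty\le\lambda\max_k|\langle z-z',c^k\rangle|.\tag{1}$$

Call $z$ *displaced* if $\frac1D\|F(z)-z\|_1>\kappa$.

**Lemma C.1.** *Let $N=2Q$ and $D\ge2\kappa^{-2}\ln(8N^2)$, and draw the codewords independently and uniformly. For any algorithm that makes at most $Q$ adaptive queries to $F$, all of its queries are displaced with probability at least $3/4$.*

*Proof.* We use the zero-chain argument familiar from optimization (Carmon 2020). Fix the algorithm's coins. Consider a modified run in which the $i$th query is answered after setting $q_k=0$ for all $k>2i-2$. By induction and property 3, the $i$th answer depends only on $c^0,\dots,c^{2i}$, and the $i$th query $z$ depends only on $c^0,\dots,c^{2i-2}$.

For $k>2i-2$, we therefore have $\langle z,c^k\rangle>\kappa$ with probability at most $e^{-\kappa^2D/2}$. For $j\ne k$, we have $|\langle c^j,c^k\rangle|>\kappa$ with probability at most $2e^{-\kappa^2D/2}$. The probability that any of these events occurs is at most

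$$\big(QN+N(N+1)\big)e^{-\kappa^2D/2}\le2N^2e^{-\kappa^2D/2}\le\frac14.$$

Suppose none occurs. Then the modified run coincides with the true run, and every query $z$ has $q_N(z)=0$.

Assume that such a $z$ is not displaced. Then, for every $k$, the number $\langle z,c^k\rangle$ is within $\kappa$ of $\langle F(z),c^k\rangle$, which in turn is within $\kappa$ of $\Psi_k(q(z))\ge0$. Hence $\|q(z)-\Psi(q(z))\|_\infty\le3\kappa<1/32$. This contradicts property 2. ∎

**Proof of Theorem 5.1.** Let $Q=2nT$, $N=2Q$ and $D=\lceil k_0\ln(2nT)\rceil$. The absolute constant $k_0$ is chosen so that Lemma C.1 applies and

$$2(N+2)\exp\Big(-\frac{D\kappa^2}{128\lambda^2}\Big)\le\frac1{2T}.\tag{2}$$

Let $B=\lfloor T/(2K)\rfloor$ and $p=\min\{1,T\epsilon/(6KD)\}$. If $c_*$ is small enough, the hypothesis gives $B\ge4D$, and hence also $KB\ge T/4$.

*The tasks.* There is one task for each choice of codewords. The observations are $\bot$ and the pairs $(b,i)$ with $1\le b\le2K$ and $1\le i\le D$. The class $\Pi$ contains all labelings of the pairs, so $|\Pi|=2^{2KD}\le2^T$.

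An episode consists of $2K$ blocks of length $B$, and any leftover steps idle. Each block is independently active with probability $p$, and otherwise idles. An active block $b$ proceeds as follows.

1. Show $(b,1),\dots,(b,D)$ with label $+1$. Let $\hat z\in\{\pm1\}^D$ be the actions taken.
2. Draw $i$ uniformly from $\{1,\dots,D\}$. Show $(b,i)$ with label $+1$ for $D$ steps, and let $\hat v$ be the average action.
3. Let $\hat g=F_i(\hat z)-\hat v$. If $|\hat g|\le\kappa/4$, idle to the end of the block. Otherwise run the test: show $(b,i)$ with label $\operatorname{sgn}\hat g$ for the remaining $B-2D$ steps.

*Every task is $\epsilon$-fittable.* Fix the codewords, a roll-in $\rho$ and an active block. Given $i$, the actions in steps 1 and 2 are independent, and their laws do not depend on earlier blocks. Put

$$z=\mathbb E\hat z,\qquad v_i=\mathbb E[\hat v\mid i],\qquad g_i=F_i(z)-v_i.$$

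By Hoeffding's inequality and (2), conditionally on $i$, the following event $G$ has probability at least $1-1/(2T)$:

$$\max_k|\langle\hat z-z,c^k\rangle|\le\frac{\kappa}{8\lambda}\quad\text{and}\quad|\hat v-v_i|\le\frac\kappa8.$$

On $G$, inequality (1) gives $|\hat g-g_i|\le\kappa/4$. So on $G$ any test has label $\operatorname{sgn}g_i$, and a test is run whenever $|g_i|>\kappa/2$.

Define $h(b,i)=\operatorname{sgn}g_i$, using the vector $g$ of block $b$. Counting every probe as an error gives

$$L(\rho,h)\le2Kp\,(2D+1)\le6KDp\le T\epsilon.$$

*Displaced policies fail.* Call a block *clean* for a policy $\pi$ if $\pi_t$ is constant on it. In a clean block $v=z$, so $g=F(z)-z$. If $z$ is displaced, then

$$\frac1D\sum_{i:\,|g_i|>\kappa/2}|g_i|>\frac\kappa2.$$

Since $|F_i(z)|\le1$, a test step with label $\operatorname{sgn}g_i$ is a mistake with probability

$$\frac{1-z_i\operatorname{sgn}g_i}{2}\ge\frac{|g_i|}{2}.$$

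Using $\Pr(G\mid i)\ge1/2$, the block contributes at least $p(B-2D)\kappa/8\ge pB\kappa/16$ to $J(\pi)$.

A $K$-phase policy changes its rule at most $K-1$ times, so it has at least $K$ clean blocks. If the vectors $z$ of all its clean blocks are displaced, then

$$J(\pi)\ge\frac{\kappa pT}{64}=\frac{\kappa}{64}\min\Big\{T,\frac{T^2\epsilon}{6KD}\Big\}.\tag{3}$$

*The learner's output is displaced.* An episode depends on the codewords only through at most $2K$ values $F(\hat z)$. Consider the query algorithm that simulates the learner's $n$ episodes and then queries the vector $z$ of each clean block of the output. It makes at most $2K(n+1)\le Q$ queries.

By Lemma C.1, inequality (3) holds with probability at least $3/4$ when the codewords are random. It therefore holds with at least that probability for some fixed choice of codewords. Since $D=O(\ln(2nT))$, the theorem follows for small enough $c_*$. ∎

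**Proof of Corollary 5.1.** If $n$ is below the stated lower bound, then $K\ln(2nT)<c_*T/C$, so Theorem 5.1 applies. Together with $\epsilon<c_*/C$, the same inequality shows that the regret bound of that theorem exceeds $CT\epsilon$.

For the upper bound, apply Theorem 4.1 with $\delta=1/2$, $B=\lceil T/K\rceil$ and $r=\lceil2B/C\rceil\le B$. The regret is at most $2BT\epsilon/r\le CT\epsilon$. Moreover $W\le(2eC)^r$ and $r\le4T/(KC)+1\le5T/(KC)$. Since $|\Pi|\le2^T$, the number of episodes is at most $W^2\operatorname{poly}(T,1/\epsilon)$. ∎
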